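\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}
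\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\LS}{LS}

\begin{document}
\title{Graph Semi-Supervised Learning on Data Manifolds\\ Without the Curse of Intrinsic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for graph Laplacians and graph neural networks (GNNs) on a $d$-dimensional data manifold decay like $n^{-c/d}$, so they need a sample size $n$ exponential in $d$. We show that this cost can be avoided. Consider an unknown manifold of bounded geometry whose components satisfy a logarithmic Sobolev inequality, up to a polynomial change of density. We prove that $\exp(\epsilon^{-C}\log^3d)$ unlabeled samples determine the resolvent and the heat operator of its Laplace--Beltrami operator to accuracy $\epsilon$ in operator norm, in any ambient dimension. Every estimator needs $\exp(c\epsilon^{-1/8}\log d)$ samples. The estimate defines a graph with signed weights on which GNNs approximate manifold neural networks, whereas diffusion on a graph with nonnegative weights needs $e^{cd}$ nodes, even on the sphere. It also gives a semi-supervised learner whose label complexity is essentially the number of relevant eigenvalues. There are two-class problems that this learner solves with a constant number of labels and on which supervised learning needs $d^k$ labels, for any prescribed $k$. The results concern sample complexity: the estimator is not computationally efficient.
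\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) can be applied to data that come without a graph. One joins similar samples by edges, reveals a few labels, and lets the network propagate them. The usual justification is the manifold hypothesis. If the samples lie on a $d$-dimensional manifold $\cM\subset\R^F$, the graph Laplacian approximates the Laplace--Beltrami (LB) operator of $\cM$ \cite{BN}, and a GNN approximates a manifold neural network (MNN) \cite{WRR}. Deberaldini Netto, Wang and Ruiz \cite{source} use this principle for image classification. They ask whether the geometry of the data can improve prediction, report experiments in which it does, and give generalization bounds containing the term $n^{-1/(d+4)}$.

That term points to a difficulty shared by the whole theory. The manifold hypothesis replaces $F$ by $d$ in the exponent, but $d$ is itself large: estimates for natural images are in the tens \cite{Pope}. For any subexponential $n$, a factor $n^{-c/d}$ tends to one as $d$ grows, whatever the value of $c$. In this regime sample points have no close neighbors, and there is no local geometry for a neighborhood graph to record. This leads to the following question.

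\begin{center}
\textit{Can the \textbf{spectral geometry of an unknown manifold} be learned, and used to save labels,\\ from a sample \textbf{far too small to cover the manifold}?}
\end{center}

Without a global hypothesis the answer is no, because a region of exponentially small mass can carry a low eigenfunction. We show that the answer is yes under an isoperimetric hypothesis that excludes such regions. The hypothesis holds, for example, when each class is the image of a spherical latent variable under a smooth bi-Lipschitz decoder.

\subsection{Contributions}

\textbf{The LB operator from quasi-polynomially many samples.} We estimate the resolvent and the heat operator in operator norm from $\exp(\epsilon^{-C}\log^3d)$ samples (Theorem~\ref{thm:main}). This recovers all low eigenvalues and separated eigenspaces at once. The accuracy $\epsilon$ may be a small inverse power of $d$. The manifold may be disconnected or have negative curvature, and the density may have bottlenecks.

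\textbf{GNN convergence and label complexity.} The estimate gives a signed graph of quasi-polynomial size on which GNNs approximate MNNs (Corollary~\ref{cor:gnn}). It also gives a learner with essentially the risk bound of least squares on the true LB eigenfunctions (Corollary~\ref{cor:ssl}).

\textbf{Lower bounds.} Nonnegative graphs need exponentially many nodes (Theorem~\ref{thm:nonneg}). For arbitrary estimators, the logarithm of the sample complexity is $(\epsilon^{-1}\log d)^{\Theta(1)}$, and it becomes at least of order $d$ without the isoperimetric hypothesis (Theorem~\ref{thm:lower}).

\textbf{A provable benefit of unlabeled data.} Within the same class of manifolds, unlabeled data can lower the number of labels from any prescribed power of $d$ to a constant (Theorem~\ref{thm:sep}).

\section{Related work}

\noindent\textbf{Spectral convergence.} Garc\'ia Trillos, Li and Venkatraman \cite{GTLV} obtain the minimax rate $n^{-2/(d+4)}$ for eigenpairs in $H^1$, and further minimax rates appear in \cite{CD}. Cheng and Wu \cite{CW} approximate the heat semigroup at rate $n^{-2/(d+6)}$, up to logarithms. Divol \cite{Divol} bounds the fluctuations of graph eigenvalues through the smallest mass of a ball at the bandwidth scale, and Armstrong and Venkatraman \cite{AV} reach the percolation threshold. These results are designed for fixed $d$ and samples that cover the space. They do not conflict with ours, in which $d$ grows and $n$ is subexponential. Galerkin methods \cite{CB} avoid neighborhoods, but need a dictionary known to approximate the eigenfunctions. We assume no dictionary.

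\noindent\textbf{The manifold hypothesis and unlabeled data.} The sample bounds for testing the hypothesis are exponential in $d$ \cite{FMN}, and bounded curvature alone does not make learning tractable \cite{KWW}. On a fixed manifold, unlabeled data do not improve the minimax regression rate \cite{LW}. They can help on families of strongly folded manifolds \cite{Niyogi,MJN}. In our separation the reach stays bounded below and the dimension grows.

\noindent\textbf{Learning with subexponential samples.} Bizeul and Klartag \cite{BK} study Lipschitz regression under log-concave measures in this regime. Gaussian mixtures are learned in quasi-polynomial time in \cite{GKL,CKS} by approximating scores with low-degree polynomials. Those papers are the closest in method: we also describe a smoothed distribution through its score. Our measures need not be log-concave or finite Gaussian mixtures, and we control their scores only at small noise and near the manifold. The step that overcomes this is a restart argument (Lemma~\ref{lem:halve}), in which one unknown manifold supplies coordinates for describing the next.

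\noindent\textbf{Borrowed tools.} Appell polynomials are classical \cite{Ansh}, and their relation to Poincar\'e inequalities is exploited in \cite{BKa,LZ}. Iterating a Poincar\'e inequality along derivatives is standard in higher-order concentration \cite{GS}. We use the proximal sampler of \cite{LST} with the analysis of \cite{CCSW}. Comparing spectra through a pair of averaging maps follows \cite{BIK}.

\section{Background}

\subsection{Data manifolds and the Laplace--Beltrami operator}

A \emph{model} is a pair $(\cM,\mu)$. Here $\cM$ is a smooth compact $d$-dimensional submanifold without boundary, contained in the unit ball of $\R^F$, and $\mu=e^{-V}\mathrm{vol}$ is a probability measure with $V$ smooth. The reach of $\cM$ is at least $\tau$ if and only if \cite[Thm.~4.18]{Fed}
\begin{equation}\label{eq:reach}
\dist(x'-x,T_x\cM)\le |x'-x|^2/(2\tau)\qquad\text{for all }x,x'\in\cM .
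\end{equation}
In that case unit-speed geodesics satisfy $|\gamma''|\le1/\tau$. We use the weighted LB operator and its energy,
\[
\cL f=-\frac1d(\Delta f-\nabla V\cdot\nabla f),\qquad \cE(f)=\frac1d\int|\nabla f|^2d\mu .
\]
The factor $1/d$ keeps the low spectrum of order one. On the uniform sphere $\Sph^d$, harmonics of degree $k$ have eigenvalue $k(k+d-1)/d$.

Let $0=\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\cL$, with orthonormal eigenfunctions $\phi_j$. Let $E_\lambda$ be the span of the $\phi_j$ with $\lambda_j\le\lambda$, and let $N(\lambda)=\dim E_\lambda$. Norms of functions are in $L^2(\mu)$, and norms of matrices and operators are operator norms, unless marked otherwise.

\subsection{Graph and manifold neural networks}

Given nodes $x_1,\dots,x_n$ and a vector-valued signal $\cX$ on $\cM$, the matrix $\cP_n\cX$ has rows $\cX(x_i)$. We write $\|X\|_n^2$ for the mean squared norm of the rows of $X$. A GNN with graph shift $S\in\R^{n\times n}$ and the MNN with the same weights have layers \cite{WRR,source}
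\[
X_l=\sigma\Big(\sum_{k=0}^{K-1}S^kX_{l-1}W_{lk}\Big),\qquad
\cX_l=\sigma\Big(\sum_{k=0}^{K-1}(e^{-k\cL}\cX_{l-1})W_{lk}\Big).
\]
The activation $\sigma$ acts entrywise, is $1$-Lipschitz and vanishes at zero. The outputs after $\mathscr L$ layers are $\Phi_\cW(X_0,S)$ and $\Phi_\cW(\cX_0,\cL)$. The standard choice of $S$ is the heat matrix $e^{-L_n}$ of a suitably scaled graph Laplacian $L_n$.

\section{Learning the geometry from subexponentially many samples}

\noindent\textbf{Setup.} The learner knows $d$ and a number $\beta\ge1$, and receives independent samples from $\mu$. It may use additional randomness. The model is unknown and is \emph{admissible}, meaning that it satisfies the following three assumptions.

\begin{assumption}\label{as:geom}
The reach of $\cM$ is at least $1/\beta$, and unit-speed geodesics satisfy $|\gamma'''|\le\beta$.
\end{assumption}

\begin{assumption}\label{as:dens}
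We have $|\nabla V|\le\beta d$ and $\|\nabla^2V\|\le\beta d$ everywhere.
\end{assumption}

\begin{assumption}\label{as:lsi}
There is a probability measure $\mu_0=e^{-V_0}\mathrm{vol}$, with $V_0$ smooth and satisfying Assumption~\ref{as:dens}, such that $|V-V_0|\le\beta\log d$. Each connected component of $\cM$ has $\mu_0$-mass at least $d^{-\beta}$, and the normalized restriction $\nu$ of $\mu_0$ to it satisfies
\[
\Ent_\nu(f^2)\le\frac{2\beta}d\int|\nabla f|^2d\nu\qquad\text{for all smooth }f .
\]
\end{assumption}

Here $\Ent_\nu(g)=\int g\log(g/\!\int g\,d\nu)\,d\nu$. By the Bakry--\'Emery criterion \cite{BGL}, Assumption~\ref{as:lsi} holds for the uniform measure on a connected manifold with $\Ric\ge d/\beta$. The freedom to take $\mu\ne\mu_0$ allows clusters separated by regions of polynomially small density. The next example needs no sign condition on the curvature.

\begin{proposition}[Decoder models]\label{prop:dec}
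Let $g_1,g_2,\dots$ be finitely many smooth maps from $\Sph^d$ into the unit ball of $\R^F$. Suppose that $|g_i(v)-g_i(v')|\ge|v-v'|/b$, that their covariant derivatives of orders one to three have operator norm at most $b$, and that their images are at least $1/b$ apart. Then every mixture, with weights at least $d^{-b}$, of the images of the uniform measure is admissible, with $\beta$ depending only on $b$.
\end{proposition}

\begin{proof}
Within one image, \eqref{eq:reach} follows from Taylor's formula and the lower Lipschitz bound. Across images it follows from $|x-x'|\le b|x-x'|^2$.

For $g=g_i$, the metric $\mathfrak g=Dg^\top Dg$ has eigenvalues in $[b^{-2},b^2]$ and two bounded derivatives. Its connection differs from that of the sphere by the tensor $\mathfrak g^{-1}Dg^\top\nabla^2g$, which is bounded together with its derivative. This bounds $\gamma'''$. Also $V\circ g=\frac12\log\det\mathfrak g+\mathrm{const}$. Its first two directional derivatives are traces of bounded $d\times d$ matrices, which gives Assumption~\ref{as:dens}. Finally, the sphere satisfies the inequality in Assumption~\ref{as:lsi} with $\beta=1$ \cite{BGL}, so its $b$-Lipschitz image satisfies it with $\beta=b^2$.
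\end{proof}

\subsection{Estimating the Laplace--Beltrami operator}

We write $\psi\otimes\psi$ for the operator $f\mapsto\psi\int\psi f\,d\mu$.

\begin{theorem}[Quasi-polynomially many samples suffice]\label{thm:main}
There is $C=C(\beta)$ with the following property. Let $d^{-1/C}\le\epsilon\le1/2$, let $F$ be arbitrary, and let
\[
n\ge\exp(\epsilon^{-C}\log^3d).
\]
There is an estimator that maps $n$ samples to numbers $0\le\hat\lambda_1\le\dots\le\hat\lambda_{\hat N}$ and functions $\psi_1,\dots,\psi_{\hat N}:\R^F\to\R$, where $\hat N$ and $\sup_x\sum_j\psi_j(x)^2$ are at most $\Theta:=d^{C/\epsilon^2}$. For every admissible model, with probability at least $1-\epsilon$:
\begin{enumerate}
\item[(i)] the Gram matrix of the $\psi_j$ in $L^2(\mu)$ is within $\epsilon$ of the identity;
\item[(ii)] for both $h(\lambda)=(1+\lambda)^{-1}$ and $h(\lambda)=e^{-\lambda}$,
\[
\Big\|\sum_jh(\hat\lambda_j)\,\psi_j\otimes\psi_j-h(\cL)\Big\|_{L^2(\mu)\to L^2(\mu)}\le\epsilon;
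\]
\item[(iii)] $|(1+\hat\lambda_j)^{-1}-(1+\lambda_j)^{-1}|\le\epsilon$ for all $j\ge1$, with $\hat\lambda_j=\infty$ for $j>\hat N$.
\end{enumerate}
\end{theorem}

\begin{proof}
The auxiliary results are proved in the appendices. Dilate the data by $\sqrt d$. Put $\delta=c\epsilon^2$, with $c=c(\beta)$ small, and $u=\delta^3$. Draw a $d^2\times F$ matrix $A$ with independent $\cN(0,d^{-2})$ entries. By Lemma~\ref{lem:proj}, $A$ is faithful to $\cM$, in the sense defined there, with probability at least $1-O(d^{-1/4})\ge1-\epsilon/2$.

Condition on such an $A$. Replace each sample $x_i$ by $Ax_i+\sqrt uZ_i$, with $Z_i$ standard Gaussian, and call the law of these vectors $P_u$. Apply Proposition~\ref{prop:entropy} with $t=u/2$ and $\ell=C'\delta^{-1}\log d$, for a large $C'=C'(\beta)$. It gives a fixed list of admissible models with faithful matrices. The logarithm of its length is at most $\exp(\delta^{-O(1)}\log^3d)$, and the smoothed law of one member is within $\frac16d^{-C_3/\delta}$ of $P_u$ in total variation. Here $C_3$ is the constant of Proposition~\ref{prop:transfer}.

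Select a member by the minimum distance rule (T7) of Appendix~\ref{app:a}. For $C$ large, its smoothed law $\hat P_u$ satisfies $\TV(\hat P_u,P_u)\le d^{-C_3/\delta}$ with probability at least $1-\epsilon/2$. Let $(\hat\lambda_j,\hat\phi_j)$ be its eigenpairs with $\hat\lambda_j\le1/\delta$. Let $\hat J_u\hat\phi_j(y)$ be the conditional mean of $\hat\phi_j$, in the selected model, given the noisy projection $y$. Output
\[
\psi_j(x)=\E_Z\,(\hat J_u\hat\phi_j)(Ax+\sqrt uZ).
\]
Lemma~\ref{lem:eig} and Jensen's inequality give the bounds by $\Theta$. Proposition~\ref{prop:transfer} gives (i)--(iii).
\end{proof}

The proof learns the smoothed distribution in total variation, and some control at this fine scale is unavoidable. Two densities on $\Sph^d$ with values in $[1/2,3/2]$ are within $O(d^{-1/2})$ in Wasserstein distance. Yet the proof of Theorem~\ref{thm:lower} exhibits such pairs for which no single kernel approximates both resolvents to a fixed accuracy.

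\subsection{GNN convergence and semi-supervised learning}

Draw $n$ further samples $x_1,\dots,x_n$ and join them by the signed weights
\[
[S_n]_{ii'}=\frac1n\sum_je^{-\hat\lambda_j}\psi_j(x_i)\psi_j(x_{i'}).
\]

\begin{corollary}[GNNs approximate MNNs]\label{cor:gnn}
In Theorem~\ref{thm:main}, let $\epsilon\le1/(2K\mathscr L)$. There is an event $\mathcal A$ of probability at least $1-2\epsilon$ such that, for every square-integrable signal $\cX$ and all weights, of any widths, with $\sum_k\|W_{lk}\|\le1$ for each $l$,
\[
\E\big[\mathbf 1_{\mathcal A}\,\|\Phi_\cW(\cP_n\cX,S_n)-\cP_n\Phi_\cW(\cX,\cL)\|_n^2\big]^{1/2}\le6K\mathscr L\epsilon\,\|\cX\| .
\]
\end{corollary}

\begin{proof}
Enlarging $C$, we have $n\ge9\Theta^2/\epsilon^3$. Condition on the success of the estimator, and let $\hat S=\sum_je^{-\hat\lambda_j}\psi_j\otimes\psi_j$. The norms of $S_n$ and $\hat S$ equal those of the empirical and population second-moment matrices of the vector $(e^{-\hat\lambda_j/2}\psi_j)_j$. These matrices differ by at most $\Theta^2/n$ in mean squared Frobenius norm. So $\|S_n\|\le1+2\epsilon$ with conditional probability at least $1-\epsilon$. This defines $\mathcal A$.

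For a fixed signal $f$, separating the diagonal term from the independent terms gives $\E\|S_n\cP_nf-\cP_n\hat Sf\|_n^2\le9\Theta^2\|f\|^2/n$. By (ii), the root mean square of $\|S_n\cP_nf-\cP_ne^{-\cL}f\|_n$ is then at most $2\epsilon\|f\|$. Now use
\[
S_n^k\cP_n-\cP_ne^{-k\cL}=\sum_{j<k}S_n^j(S_n\cP_n-\cP_ne^{-\cL})e^{-(k-1-j)\cL}
\]
and $\|\cX_l\|\le\|\cX\|$. The root mean square errors on $\mathcal A$ satisfy $e_0=0$ and $e_l\le(1+2\epsilon)^K(e_{l-1}+2K\epsilon\|\cX\|)$. The claim follows because $(1+2\epsilon)^{K\mathscr L}\le e$.
\end{proof}

\begin{corollary}[Label complexity]\label{cor:ssl}
Let $0\le\lambda<\lambda'$ and $\kappa=(1+\lambda)^{-1}-(1+\lambda')^{-1}$, and take $\epsilon<\kappa/2$ in Theorem~\ref{thm:main}. Suppose we also have $p$ independent samples with labels in $[-1,1]$ and regression function $f$. There is a predictor $\hat f$ such that
\[
\E\|\hat f-f\|^2\le8\dist(f,E_\lambda)^2+C_0\Big(\frac{N(\lambda')\log(ep)}p+\frac\epsilon\kappa\Big),
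\]
where $C_0$ is an absolute constant.
\end{corollary}

\begin{proof}
Keep the $\psi_j$ with $(1+\hat\lambda_j)^{-1}\ge(1+\lambda)^{-1}-\kappa/2$, and call their span $\hat E$. Let $\hat f$ be the least squares fit in $\hat E$, truncated to $[-1,1]$. Given $\hat E$, its risk is at most $8\dist(f,\hat E)^2+O(\dim\hat E\cdot\log(ep)/p)$ by \cite[Thm.~11.3]{GKKW}.

If the estimator succeeds, (iii) gives $\dim\hat E\le N(\lambda')$. By (i), the map $a\mapsto\sum_ja_j\psi_j$ is within $\epsilon$ of an isometry. Replacing it by this isometry in (ii) leaves an error of at most $4\epsilon$. By the Davis--Kahan theorem, every unit vector of $E_\lambda$ is therefore within $8\epsilon/\kappa+\epsilon$ of $\hat E$. Hence $\dist(f,\hat E)\le\dist(f,E_\lambda)+9\epsilon/\kappa$. Failure of the estimator adds at most $4\epsilon$ to the risk.
\end{proof}

Suppose that $\mu=\mu_0$, that $\cM$ has $q$ components, and that the label is a sign which is constant on each component. Take $\lambda=0$ and $\lambda'=1/(2\beta)$, so that $N(\lambda')=q$. The sign of $\hat f$ then errs with probability $O(q\log(ep)/p+\beta\epsilon)$. The number of labels needed depends on neither $d$ nor $F$.

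\section{Lower bounds}

\subsection{Graphs with nonnegative weights}

On $\Sph^d$ consider the signals $\cX_0=1$, $\cX_1(x)=x$ and $\cX_2(x)=\sqrt{(d+1)/d}\,(xx^\top-I/(d+1))$. Each has Euclidean norm one at every point. Their eigenvalues are $0$, $1$ and $2+2/d$.

\begin{theorem}[Signed weights are necessary]\label{thm:nonneg}
Let $d\ge50$ and draw $n\le e^{d/800}$ uniform points on $\Sph^d$. With probability at least $1-e^{-d/400}$, every entrywise nonnegative $n\times n$ matrix $S$ satisfies
\[
\max_{k\in\{0,1,2\}}\|S\cP_n\cX_k-\cP_ne^{-\cL}\cX_k\|_n>1/20 .
\]
\end{theorem}

\begin{proof}
With probability at least $1-n^2e^{-d/200}$, all inner products $s_{ij}=\langle x_i,x_j\rangle$ with $i\ne j$ are at most $1/10$. Put
\[
k_{ij}=\langle\cX_1(x_i),\cX_1(x_j)\rangle-\langle\cX_2(x_i),\cX_2(x_j)\rangle=s_{ij}-\frac{(d+1)s_{ij}^2-1}d .
\]
Then $k_{ii}=0$, and $k_{ij}\le0.09+1/d\le0.11$ otherwise. Suppose all three errors are at most $1/20$. Pairing each error with its signal gives $n^{-1}\sum S_{ij}\le1.05$ and $n^{-1}\sum S_{ij}k_{ij}\ge e^{-1}-e^{-2}-0.1>0.13$. This is impossible, since $0.11\cdot1.05<0.12$.
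\end{proof}

The theorem covers powers of transition matrices, and the heat matrices of unnormalized, normalized and random-walk Laplacians. The bandwidth, the neighbor rule and the nonnegative edge weights may depend on the data in any way. It does not cover signed functions of such matrices.

\subsection{Arbitrary estimators}

We use two facts about tensors of order $k$ over $\R^{d+1}$. First, $\|\bigotimes v_i-\bigotimes v_i'\|^2\le\sum|v_i-v_i'|^2$ for unit vectors. By the Sudakov--Fernique inequality, a standard Gaussian tensor $T$ therefore satisfies
\begin{equation}\label{eq:inj}
\E\sup_{|v_i|=1}\langle T,v_1\otimes\dots\otimes v_k\rangle\le k\sqrt{d+1}.
\end{equation}
Second, for independent uniform $v,v'\in\Sph^d$, the second-moment matrix $\Sigma_k$ of $v^{\otimes k}$ satisfies
\begin{equation}\label{eq:sig}
\|\Sigma_k\|\le\|\Sigma_k\|_{\rm HS}=(\E\langle v,v'\rangle^{2k})^{1/2}\le(2k/d)^{k/2}.
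\end{equation}

\begin{theorem}[Limits of any estimator]\label{thm:lower}
There are absolute constants $c,\beta_0>0$ such that the following hold for large $d$.
\begin{enumerate}
\item[(a)] Let $\beta\ge1$ and $1/d\le\epsilon\le c$. Suppose that, for every admissible model, an estimator returns with probability at least $1/2$ a kernel whose integral operator on $L^2(\mu)$ is within $\epsilon$ of $(I+\cL)^{-1}$. Then $n\ge\exp(c\epsilon^{-1/8}\log d)$.
\item[(b)] Let $\beta\ge\beta_0$ and drop Assumption~\ref{as:lsi}. Then estimating $(1+\lambda_2)^{-1}$ within $1/5$ with probability $2/3$ requires $n\ge e^{d/50}/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $k$ be odd with $2k\le\sqrt d$. On $\Sph^d$ put $f_T(x)=\langle T,x^{\otimes k}\rangle$ and $p_T=1+a\sin f_T$, where $a=c_1k^{-4}$ and $c_1$ is a small absolute constant. Since $f_T$ is odd, $p_T$ is a density with respect to the uniform measure. By \eqref{eq:inj}, with probability at least $1/2$ we have $|\nabla f_T|\le3k^2\sqrt d$ and $\|\nabla^2f_T\|\le3k^3\sqrt d$ everywhere. For such $T$ the model is admissible with $\beta=1$ and $\mu_0$ uniform.

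Fix $g$ with $|g|\le1$, and take norms under the uniform measure. Each $f_T(x)$ is standard normal, so $\E\|\sin f_T-g\|^2\ge0.4$ and $\E\|\sin f_T-g\|\ge0.2$. By \eqref{eq:sig}, this norm is a $d^{-k/8}$-Lipschitz function of $T$. It is thus at most $0.1$ with probability at most $\exp(-d^{k/4}/200)$. A greedy choice gives at least $\frac12\exp(d^{k/4}/200)$ admissible densities at mutual distance at least $0.1a$.

Suppose one kernel is $\epsilon$-accurate for two of them, $p$ and $q$. Its two integral operators satisfy $\mathcal K_p1=\mathcal K_q(p/q)$, and both resolvents fix constants. With $h=p/q-1$, this gives $\|(I+\cL_q)^{-1}h\|\le5\epsilon$ in $L^2(q)$. On the other hand $\|h\|\ge a/20$ and $\cE_q(h)=O(a^2k^4)$, so by Cauchy--Schwarz
\[
\|(I+\cL_q)^{-1}h\|\ge\frac{\|h\|^3}{\|h\|^2+\cE_q(h)}\ge c_2k^{-8}.
\]
Take the largest odd $k$ with $c_2k^{-8}>5\epsilon$. Then an accurate kernel identifies the density. Each density has relative entropy at most one from the uniform measure, so Fano's inequality gives $n\ge d^{k/4}/400-2$.

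(b) Compare the uniform measure on $\Sph^d$, for which $\lambda_2=1$, with $\mu\propto e^{-10d\chi(x_1)}$. Here $x_1$ is the first coordinate, and $0\le\chi\le1$ is a fixed smooth function supported in $[0.2,0.5]$ and equal to one on $[0.3,0.4]$. The two measures are within $e^{-d/50}$ in total variation. Let $g$ rise linearly in $x_1$ from $0$ to $1$ on $[0.3,0.4]$ and be constant on either side. Then $\cE(g)\le e^{-10d}$ and $\Var_\mu g\ge\frac12\mu(x_1\ge\frac12)\ge e^{-d}$ for large $d$. So $\lambda_2\le e^{-9d}$ for $\mu$. The estimator distinguishes the two measures, which requires $ne^{-d/50}\ge1/3$.
\end{proof}

\subsection{Supervised learning}

\begin{theorem}[Unlabeled data save labels]\label{thm:sep}
For every integer $k\ge1$ there is $\beta$ such that the following holds for large $d$. For any learner that sees only $p\le d^k$ labeled samples, there is an admissible model with $\mu=\mu_0$ and two components of equal mass, labeled $+1$ and $-1$, on which its expected classification error is at least $0.4$.
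\end{theorem}

\begin{proof}
Put $k'=2k+4$ and $q=C_kd$, with $C_k$ a large integer. Let $T$ be a $q\times(d+1)^{k'}$ matrix with independent $\cN(0,1/q)$ entries, and let $G(v)=Tv^{\otimes k'}$. Generate the two classes by $g_\pm(v)=(v,\pm G(v))/2$, with $v$ uniform on $\Sph^d$.

By \eqref{eq:inj} and (T6) of Appendix~\ref{app:a}, with probability at least $0.9$ the matrix $T$ maps all unit rank-one tensors to vectors with norm in $[1/2,3/2]$. On this event the derivatives of $G$ up to order three are $O_k(1)$. Moreover $2|g_+(v)-g_-(v')|\ge\max\{|v-v'|,\,1-O_k(|v-v'|)\}$. So Proposition~\ref{prop:dec} applies with $b$ depending only on $k$.

Now average over all $T$. The training data reveal $T$ only through the values $G(v_i)$. For a test point $v$, let $w$ be the projection of $v^{\otimes k'}$ onto the span of the $v_i^{\otimes k'}$. Given $v$ and the training data, $G(v)$ has law $\cN(Tw,(1-|w|^2)I/q)$. By \eqref{eq:sig},
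\[
q\,\E|Tw|^2=q\,\E|w|^2\le qp\,(2k'/d)^{k'/2}=O_k(1/d).
\]
The conditional laws of $G(v)$ and $-G(v)$ are therefore at expected total variation distance $o(1)$. The average error is $1/2-o(1)$, and so it exceeds $0.4$ for some $T$ in the event above.
\end{proof}

On all of these models, Corollary~\ref{cor:ssl} attains error $0.01$ from an absolute constant number of labels and $\exp(O_k(\log^3d))$ unlabeled samples.

\section{Conclusions}

Under bounded geometry and an isoperimetric hypothesis, the low spectrum of an unknown manifold can be learned long before the sample covers it. Quasi-polynomially many unlabeled points suffice to transfer GNNs to the manifold and to learn from as few labels as the relevant eigenspaces require, up to a logarithm. Diffusion on nonnegative graphs cannot achieve this transfer.

Several limitations remain. The estimator searches an enormous list of models, and we give no efficient algorithm. The constants are large, so the theorems describe the dependence on $d$ and do not prescribe practical sample sizes. The samples are assumed to lie exactly on the manifold. The exponents in Theorems~\ref{thm:main} and~\ref{thm:lower} differ, and in particular we do not know whether $d^{C(\beta,\epsilon)}$ samples suffice.

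\appendices

\section{Auxiliary Results for Theorem~\ref{thm:main}: Geometry and Posteriors}\label{app:a}

\subsection{Conventions and cited results}

Constants $c,C$ depend only on $\beta$, and $d$ is large in terms of $\beta$. A measure $\nu$ satisfies $\LS(b)$ if $\Ent_\nu(f^2)\le2b\int|\nabla f|^2d\nu$ for all $f$. For tensors, $|\cdot|$ is the Hilbert--Schmidt norm.

We dilate $\cM$ by $\sqrt d$. It then lies in the ball of radius $\sqrt d$ and has reach at least $\sqrt d/\beta$. The operator becomes $\cL=-\Delta+\nabla V\cdot\nabla$, with $\cE(f)=\int|\nabla f|^2d\mu$. We have $|\gamma''|\le\beta/\sqrt d$, $|\nabla V|\le\beta\sqrt d$ and $\|\nabla^2V\|\le\beta$, and the components of $\mu_0$ satisfy $\LS(\beta)$. By the Gauss equation, sectional curvatures are at least $-2\beta^2/d$. Hence
\begin{equation}\label{eq:be}
\Ric+\nabla^2V\ge-3\beta^2 .
\end{equation}
A model is \emph{basic} if it is admissible, $\cM$ is connected and $\mu=\mu_0$. Each component of an admissible model, with the normalized restriction of $\mu_0$, is basic. We use the following published results.

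\begin{itemize}
\item[(T1)] The standard Gaussian satisfies $\LS(1)$. The property $\LS(b)$ is preserved by products. It becomes $\LS(bH^2)$ under an $H$-Lipschitz map and $\LS(b+u)$ under convolution with $\cN(0,uI)$. It implies $\Var_\nu f\le b\int|\nabla f|^2d\nu$, and $\nu(f\ge\int f\,d\nu+s)\le e^{-s^2/(2b)}$ for $1$-Lipschitz $f$. In Euclidean space it implies $W_2(\nu',\nu)^2\le2b\KL(\nu'\|\nu)$ \cite{BGL,OV}.
\item[(T2)] If $\Ent_\mu(f^2)\le2b\cE(f)+b'\|f\|^2$ for all $f$, then $\|e^{-s\cL}\|_{L^q\to L^2}\le e^{b'}$ whenever $1<q<2$ and $e^{2s/b}\ge1/(q-1)$ \cite[Thm.~5.2.3]{BGL}.
\item[(T3)] Under \eqref{eq:be}, $(e^{-\cL}f(x))^2\le\exp(C\dist_\cM(x,x')^2)\,e^{-\cL}(f^2)(x')$ \cite{Wang}.
\item[(T4)] On a compact connected manifold with convex boundary, a probability measure $\nu=e^{-W}\mathrm{vol}$ with $\Ric+\nabla^2W\ge a>0$ satisfies $\Var_\nu f\le a^{-1}\int|\nabla f|^2d\nu$ \cite{KM}.
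\item[(T5)] Let $P$ satisfy $\LS(b)$ in Euclidean space. Consider the Markov kernel that adds $\cN(0,tI)$ noise and then samples from the posterior under the prior $P$. It multiplies $\KL(\cdot\|P)$ by at most $(1+t/b)^{-2}$ \cite[Thm.~3]{CCSW}.
\item[(T6)] If $A$ has $D$ rows and independent $\cN(0,1/D)$ entries, then $\E\sup_{v\in\cT}||Av|-|v||\le CD^{-1/2}\,\E\sup_{v\in\cT}|\langle Z,v\rangle|$, with $C$ absolute and $Z$ standard Gaussian \cite[Thm.~9.1.1]{Ver}.
\item[(T7)] Given $M$ densities and $n$ samples from $P$, the minimum distance rule selects one of them whose total variation distance to $P$ is at most three times the smallest such distance, plus $C\sqrt{\log(2M/\eta)/n}$. This holds with probability at least $1-\eta$ \cite[Ch.~6]{DL}.
\end{itemize}

\subsection{Lemmas}

\begin{lemma}\label{lem:ball}
There is $C_1=C_1(\beta)$ such that, in an admissible model, geodesic balls satisfy $\mu(B(x,s\sqrt d))\ge(s/C_1)^d$ for $0<s\le1$. Each component has geodesic diameter at most $C_1\sqrt d$.
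\end{lemma}

\begin{proof}
First let the model be basic. The Bishop--Gromov inequality and $|\nabla V|\le\beta\sqrt d$ give, for $a\ge s$,
\begin{equation}\label{eq:bg}
\mu(B(x,a\sqrt d))\le(a/s)^de^{4\beta ad}\mu(B(x,s\sqrt d)).
\end{equation}
Take $a=\max\{4,\,2d^{-1/2}\int\dist_\cM(x,\cdot)\,d\mu\}$, so that the left side is at least $1/2$. If $a>4$, then (T1) gives $\mu(B(x,\sqrt d))\le e^{-a^2d/(32\beta)}$, and \eqref{eq:bg} with $s=1$ forces $a\le C$. The bound on balls now follows from \eqref{eq:bg}. The bound on the diameter follows by integrating the triangle inequality. In general, $\mu$ is at least $d^{-2\beta}\ge e^{-2\beta d}$ times the basic measure of each component.
\end{proof}

\begin{lemma}\label{lem:eig}
In an admissible model, $\sum_{\lambda_j\le\Lambda}\phi_j(x)^2\le d^{C\Lambda}$ for all $x$ and all $\Lambda\ge1$. In particular $N(\Lambda)\le d^{C\Lambda}$, and $\|f\|_\infty^2\le d^{C\Lambda}\|f\|^2$ for $f\in E_\Lambda$.
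\end{lemma}

\begin{proof}
Decomposing the entropy over components gives
\[
\Ent_{\mu_0}(f^2)\le2\beta\int|\nabla f|^2d\mu_0+\beta\log d\int f^2d\mu_0 .
\]
The function $h=V_0-V$ has $|h|\le\beta\log d$ and $\|\nabla^2h\|\le2\beta$. Taylor's formula along a geodesic in the direction of $\nabla h$ gives $|\nabla h|^2\le8\beta^2\log d$. Applying the displayed inequality to $fe^{h/2}$, we obtain $\Ent_\mu(f^2)\le4\beta\cE(f)+C\log d\,\|f\|^2$.

Let $k_s$ be the kernel of $e^{-s\cL}$ with respect to $\mu$. Integrate (T3) over $x'$ in the component of $x$, and use Lemma~\ref{lem:ball}. This gives $\|e^{-\cL}\|_{L^2\to L^\infty}\le e^{Cd}$, and hence $k_2\le e^{Cd}$. Since $k_2(x,\cdot)$ is a probability density, its norm in $L^{1+1/d}$ is at most $C$. By (T2) with $s=\beta\log d$,
\[
\sum_je^{-2(2+s)\lambda_j}\phi_j(x)^2=\|k_{2+s}(x,\cdot)\|^2\le d^C .\qedhere
\]
\end{proof}

Put $D=d^2$ and $\theta=d^{-1/4}$. Let $\cT$ consist of the unit secants $(x-x')/|x-x'|$, the points $x/\sqrt d$, and the vectors $\sqrt d\,\gamma''(0)/\beta$, over all $x\neq x'$ in $\cM$ and all unit-speed geodesics. It is a subset of the unit ball. For $A\in\R^{D\times F}$ define the seminorm $|z|_*=\sup_{v\in\cT}|\langle z,Av\rangle|$.

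\begin{lemma}\label{lem:proj}
There is $C_2=C_2(\beta)$ such that, for every admissible model, a matrix $A$ with independent $\cN(0,1/D)$ entries satisfies
\[
\sup_{v\in\cT}\big||Av|-|v|\big|\le\theta,\qquad\E_Z\exp(|Z|_*^2/C_2)\le e^d
\]
with probability at least $1-Cd^{-1/4}$. We call a matrix with these two properties \emph{faithful}.
\end{lemma}

\begin{proof}
Undo the dilation for this paragraph. By Lemma~\ref{lem:ball}, $\cM$ has an $s^3$-net of size $(C/s^3)^d$. A unit secant with $|x-x'|\ge s$ is within $Cs$ of a unit secant of net points. By \eqref{eq:reach}, any other unit secant is within $Cs$ of a unit tangent vector $\gamma'(0)$, and hence of $(\gamma(s)-\gamma(0))/s$. By Assumption~\ref{as:geom}, $\gamma''(0)$ is within $Cs$ of $(\gamma(s)-2\gamma(0)+\gamma(-s))/s^2$. Moving the points in these quotients to the net costs at most $Cs$. So $\cT$ has a $Cs$-net of size $(C/s)^{Cd}$, and Dudley's inequality gives $\E\sup_{\cT}|\langle Z,v\rangle|\le C\sqrt d$.

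The first property follows from (T6) and Markov's inequality. For the second, note that $A^\top Z$ has conditional law $\cN(0,|Z|^2I/D)$ given $Z$. Hence $\E_A\E_Z|Z|_*\le C\sqrt d$. The quantity $\E_Z|Z|_*$ is a $1$-Lipschitz function of the standard Gaussian matrix $\sqrt DA$, so it is at most $C\sqrt d$ with probability at least $1-e^{-d}$. When the first property holds, $|\cdot|_*$ is $2$-Lipschitz, and Gaussian concentration in $Z$ gives the exponential moment.
\end{proof}

A \emph{triple} is an admissible model together with a faithful matrix, in any ambient dimension. It is basic if the model is. A matrix faithful to $\cM$ is faithful to its components. For a triple and $X\sim\mu$, let $P_u$ be the law of $AX+\sqrt uZ$ on $\R^D$, and define
\[
\pi_{y,u}(dx)\propto e^{-|y-Ax|^2/(2u)}\mu(dx),\qquad J_uf(y)=\int f\,d\pi_{y,u},\qquad m_u(y)=\int Ax\,\pi_{y,u}(dx).
\]
Then $|m_u|\le2\sqrt d$, and the score of $P_u$ is $(m_u(y)-y)/u$. The \emph{offset} of $y$ is $\off(y)=\min_{x\in\cM}|y-Ax|_*$, a $2$-Lipschitz function. Since $\off(AX+\sqrt uZ)\le\sqrt u|Z|_*$, Markov's inequality and the variational formula for relative entropy give, for every $\rho>0$ and every law $\nu$,
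\begin{equation}\label{eq:off}
P_u(\off>\rho\sqrt d)\le e^{d-\rho^2d/(C_2u)},\qquad\int\off^2d\nu\le C_2u\,\big(\KL(\nu\|P_u)+d\big).
\end{equation}

We now fix $\rho_0>0$, small enough in terms of $\beta$, $C_1$ and $C_2$ for the finitely many requirements below. Put $t_0=\rho_0^3/2$ and $r_0=\rho_0^{5/4}\sqrt d$.

\begin{lemma}\label{lem:post}
Let $\theta\le\rho\le\rho_0$, $1/d\le u\le\rho^3$ and $\off(y)\le\rho\sqrt d$. Then $\pi=\pi_{y,u}$ satisfies, for all smooth $f$,
\[
\Var_\pi f\le(1+C\rho)u\int|\nabla f|^2d\pi+4e^{-d}\|f\|_\infty^2,\qquad\|\Cov_\pi(Ax)\|\le(1+C\rho)u,
\]
where $C\rho_0\le1$.
\end{lemma}

\begin{proof}
Write $y=Ax_0+z$ with $|z|_*\le\rho\sqrt d$. Then $\pi\propto e^{-\Xi/u}\mu$, where
\[
\Xi(x)=\tfrac12|A(x-x_0)|^2-\langle z,A(x-x_0)\rangle .
\]
Let $\Omega=\{x\in\cM:|x-x_0|\le8\rho\sqrt d\}$. By \eqref{eq:reach}, the only critical point of $|x-x_0|^2/2$ in $\Omega$ is $x_0$. Its Hessian on $\Omega$ is at least $1-8\beta\rho>0$. So $\Omega$ is diffeomorphic to a ball and has convex boundary. Along unit-speed geodesics in $\Omega$,
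\[
\Xi''=|A\gamma'|^2+\langle A(x-x_0),A\gamma''\rangle-\langle z,A\gamma''\rangle\ge(1-\theta)^2-32\beta\rho-\beta\rho\ge1-35\beta\rho .
\]
By \eqref{eq:be} and (T4), $\pi$ conditioned on $\Omega$ has Poincar\'e constant at most $u/(1-35\beta\rho-3\beta^2u)$.

Outside $\Omega$ we have $\Xi\ge\frac14|x-x_0|^2-\rho\sqrt d\,|x-x_0|\ge8\rho^2d$. On $B(x_0,\rho\sqrt d)$ we have $\Xi\le3\rho^2d$. By Lemma~\ref{lem:ball}, $\pi(\Omega^c)\le e^{-5d/\rho}(C_1/\rho)^d\le e^{-d}$. Bounding the variance by the second moment about the mean on $\Omega$ proves the first claim. For the second, take $f=\langle v,Ax\rangle$ with $|v|=1$, so that $|\nabla f|\le1+\theta$ and $|f|\le2\sqrt d$.
\end{proof}

Let $\cG=\{\off\le\rho_0\sqrt d/2\}$ and $L=16/\rho_0$. For $1/d\le u\le2t_0$ and all $y,y'$,
\begin{equation}\label{eq:lip}
|m_u(y)-m_u(y')|\le L|y-y'|+4\sqrt d\,\mathbf 1\{y'\notin\cG\}.
\end{equation}
Indeed, if $y'\in\cG$ and $|y-y'|\le\rho_0\sqrt d/4$, then Lemma~\ref{lem:post} bounds $\nabla m_u=\Cov_\pi(Ax)/u$ by $2$ along the segment. In the other cases use $|m_u|\le2\sqrt d$.

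\begin{lemma}\label{lem:der}
Let $f$ be a measurable vector-valued function on $\cM$ with $|f|\le1$. Let $1/d\le u\le2t_0$ and $0\le k\le\sqrt d$. Then $|\nabla^kJ_uf(y)|\le k!\,(4\sqrt d/u)^k$ for all $y$, and $|\nabla^kJ_uf(y)|\le2\,k!\,u^{-k}$ for $y\in\cG$.
\end{lemma}

\begin{proof}
Put $\pi=\pi_{y,u}$ and define the symmetric Appell tensors
\[
B_k(a)=\nabla_z^k\Big|_{z=0}\frac{e^{\langle z,a\rangle}}{\int e^{\langle z,Ax\rangle}\pi(dx)} .
\]
At $a=Ax$, the fraction is the density of $\pi_{y+uz,u}$ with respect to $\pi$. Hence $u^k\nabla^kJ_uf(y)=\int f\otimes B_k(Ax)\,d\pi$, and $B_k(Ax)$ has mean zero for $k\ge1$. For a symmetric tensor $T$ with slices $T_i=T(e_i,\cdot)$,
\begin{equation}\label{eq:appell}
\partial_{a_i}\langle T,B_k(a)\rangle=k\langle T_i,B_{k-1}(a)\rangle,\qquad\sum_i|T_i|^2=|T|^2 .
\end{equation}
Let $c_k=\sup_{|a|\le2\sqrt d}|B_k(a)|$. The zero mean and \eqref{eq:appell} give $c_k\le4\sqrt d\,kc_{k-1}$. So $c_k\le k!(4\sqrt d)^k$, which is the first claim.

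Now let $y\in\cG$ and $b_k=\sup_{|T|\le1}\|\langle T,B_k(Ax)\rangle\|_{L^2(\pi)}$, so that $b_0=1$. Lemma~\ref{lem:post} and \eqref{eq:appell} give $b_k^2\le8uk^2b_{k-1}^2+4e^{-d}c_k^2$. Since $8u\le1$,
\[
\frac{b_k}{k!}\le1+2e^{-d/2}\sum_{j\le k}(4\sqrt d)^j\le2 .
\]
By duality, $|\int f_iB_k(Ax)\,d\pi|\le b_k\|f_i\|_{L^2(\pi)}$ for each coordinate $f_i$. Summing the squares over $i$ finishes the proof.
\end{proof}

\section{Auxiliary Results for Theorem~\ref{thm:main}: Metric Entropy}

The first lemma shows that posterior means coming from different manifolds form a small family when they are all evaluated under one well-behaved law.

\begin{lemma}\label{lem:net}
Let $\log d\le\ell\le d^{1/3}$, $1\le H\le d^{1/5}$ and $1/d\le t\le t_0$. Let $\nu$ be the image in $\R^D$ of $\mu'\otimes\cN(0,I_{D'})$ under an $H$-Lipschitz map, where $\mu'$ is basic and $D'\le e^\ell$. Call a triple \emph{compatible} if $\int\off\,d\nu\le\rho_0\sqrt d/4$. Then:
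\begin{enumerate}
\item[(a)] Every compatible triple satisfies $\nu(\cG^c)\le e^{-\sqrt d}$.
\item[(b)] Consider all weighted averages of $J_uf$ over $u\in[t,2t_0]$, for all compatible triples and all $f:\cM\to\R^D$ with $|f|\le1$. This family can be partitioned into at most $\exp(\exp(CH^2t^{-2}\ell^3))$ classes of diameter at most $e^{-\ell}$ in $L^2(\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The law $\nu$ satisfies $\LS(\beta H^2)$. So (T1) gives $\nu(\cG^c)\le e^{-cd/H^2}$, which proves (a).

In the rest of the proof, norms are in $L^2(\nu)$. Put $k=\lceil\ell\rceil+3$ and $\Lambda=(eHk/t)^2$. By (a) and Lemma~\ref{lem:der}, each member $g$ of the family satisfies
\[
\|\nabla^kg\|\le k!\,t^{-k}\big(2+(4\sqrt d)^ke^{-\sqrt d/2}\big)\le3\,k!\,t^{-k}.
\]
The eigenfunctions of the product space are products of eigenfunctions of $\mu'$ and Hermite polynomials. By Lemma~\ref{lem:eig}, at most $d^{C\Lambda}(D'+1)^\Lambda\le e^{C\ell\Lambda}$ of them have eigenvalue at most $\Lambda$. For a function $w$ on $\R^D$, let $\Pi w$ be the vector of coefficients of its pullback on these eigenfunctions. The spectral theorem and the chain rule give
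\[
\|w\|\le|\Pi w|+H\Lambda^{-1/2}\|\nabla w\| .
\]
By Minkowski's inequality this also holds for tensor-valued $w$. Apply it successively to $w,\nabla w,\dots,\nabla^{k-1}w$, where $w$ is the difference of two members. Since $H\Lambda^{-1/2}=t/(ek)\le1$,
\[
\|w\|\le\sum_{j<k}|\Pi\nabla^jw|+\Big(\frac t{ek}\Big)^k\,6\,k!\,t^{-k}\le\sum_{j<k}|\Pi\nabla^jw|+\frac{e^{-\ell}}2 .
\]
The vector $(\Pi\nabla^jg)_{j<k}$ has at most $kD^ke^{C\ell\Lambda}$ coordinates. By Lemma~\ref{lem:der}, its norm is at most $e^{C\ell^2}$. Partitioning the ball of this radius into sets of diameter $e^{-\ell}/(2k)$ proves (b).
\end{proof}

The idea of the next lemma is to describe a smoothed law by a Markov process that converges to it. Convergence to high accuracy takes time at least of order $\log d$. Over such a time our Lipschitz bound for the process is a power of $d$, which is too large for Lemma~\ref{lem:net} to be useful. We therefore run the process only long enough to halve the error. We then restart from another model in the class, which resets the Lipschitz constant.

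A \emph{start} $Q$ is either $\cN(a,t_0I)$ with $|a|\le2\sqrt d$, or the law $P_{t_0}$ of a basic triple. Let $\cS(Q,r)$ be the set of basic triples with
\[
\KL\big(Q*\cN(0,t_0I)\,\big\|\,P_{2t_0}\big)\le r^2/(2t_0).
\]

\begin{lemma}[Halving]\label{lem:halve}
Let $d^{-c}\le t\le t_0$, $2\log d\le\ell\le d^{1/4}$ and $e^{-\ell}\le r\le r_0$. For every start $Q$, the set $\cS(Q,r)$ can be partitioned into at most $\exp(\exp(t^{-C}\ell^3))$ cells, in each of which the laws $P_t$ have $W_2$-diameter at most $r/2$.
\end{lemma}

\begin{proof}
\emph{Step 1: a process for each triple.} Let a noise level $u(v)$, $0\le v\le T$, move at unit speed from $t_0$ up to $2t_0$ and back, $N_0$ times, and then down to $t$. Fix $Y_0\sim Q$ and an independent Brownian motion $\mathsf w$, both common to all triples. For a triple in $\cS(Q,r)$, let
\[
dY_v=d\mathsf w_v\quad\text{while $u$ increases},\qquad
dY_v=\frac{m_{u(v)}(Y_v)-Y_v}{u(v)}\,dv+d\mathsf w_v\quad\text{while $u$ decreases}.
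\]
The drift is globally Lipschitz by Lemma~\ref{lem:der}. The second equation is the time reversal of adding noise \cite{HP}. Thus a process started from $P_{t_0}$ would have law $P_{u(v)}$ at time $v$, and each round trip is the kernel in (T5) for $P_{t_0}$.

By data processing, the law of $Y_v$ has relative entropy at most $r^2/(2t_0)$ from $P_{u(v)}$ for all $v\ge t_0$. By \eqref{eq:off}, for such $v$,
\begin{equation}\label{eq:tube}
\E\off(Y_v)\le\sqrt{C_2(r_0^2+2t_0d)}\le\rho_0\sqrt d/8 .
\end{equation}
Every $P_u$ here satisfies $\LS(3\beta)$. So the transport inequality in (T1) gives $\|Y_v\|_{L^2}\le Cd$ for $v\geq t_0$. By (T5) and the same inequality, we can fix $N_0=N_0(\beta)$ such that
\begin{equation}\label{eq:contract}
W_2(\mathrm{law}(Y_T),P_t)\le r/8 .
\end{equation}

\emph{Step 2: a common discretization.} Split each monotone piece of $u$ into equal steps $[v_j,v_{j+1}]$ of length at most $h=e^{-10\ell}$, using at most $C/h$ steps in total. On an ascending step put $a_j=0$. On a descending step put
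\[
a_j=\int_{v_j}^{v_{j+1}}\frac{dv}{u(v)},\qquad\bar m_j=\frac1{a_j}\int_{v_j}^{v_{j+1}}m_{u(v)}\frac{dv}{u(v)} .
\]
Then $\Gamma:=\sum_ja_j=N_0\log2+\log(t_0/t)$. We refine a partition of $\cS(Q,r)$ one step at a time. Each cell carries a single chain
\[
\hat Y_0=Y_0,\qquad\hat Y_{j+1}=\hat Y_j+a_j\big(g_j(\hat Y_j)-\hat Y_j\big)+\mathsf w_{v_{j+1}}-\mathsf w_{v_j},
\]
where each $g_j$ is $L$-Lipschitz and bounded by $2\sqrt d$.

Any such $\hat Y_j$ is a function of the manifold point and Gaussian vector that generate $Y_0$, and of the normalized Brownian increments. For a Gaussian start, use an arbitrary basic model as a dummy factor. By Cauchy--Schwarz over the increments, the Lipschitz constant of this function is at most
\[
H=e^{(L+1)\Gamma}\sqrt{4+t_0+T}\le t^{-C}\le d^{1/5},
\]
provided $c$ is small. The Gaussian dimension is at most $CD/h\le e^{20\ell}$. So Lemma~\ref{lem:net} applies to $\nu=\mathrm{law}(\hat Y_j)$, with $20\ell$ in place of $\ell$.

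\emph{Step 3: the refinement.} We maintain, for every triple in each cell,
\begin{equation}\label{eq:ind}
e_j:=\|Y_{v_j}-\hat Y_j\|_{L^2}\le e^{-\ell}/8 .
\end{equation}
An ascending step does not change the error. At a descending step, \eqref{eq:tube} and \eqref{eq:ind} show that all triples in the cell are compatible with $\nu$. Split the cell according to the class of $\bar m_j/(2\sqrt d)$ in Lemma~\ref{lem:net}(b), and choose a representative in each new cell.

By \eqref{eq:lip}, the representative's $\bar m_j$ is $L$-Lipschitz on its own set $\cG$. Extend this restriction to $\R^D$ by Kirszbraun's theorem and project onto the ball of radius $2\sqrt d$. Call the result $g_j$. By Lemma~\ref{lem:net}, every triple in the new cell satisfies
\[
\|\bar m_j-g_j\|_{L^2(\nu)}\le2\sqrt d\,e^{-20\ell}+4\sqrt d\,e^{-\sqrt d/2}.
\]
Within the step, $\|Y_v-Y_{v_j}\|_{L^2}\le\sqrt{hD}+Chd/t\le Cd^2e^{-5\ell}$. Subtract the two updates, and apply \eqref{eq:lip} with $y=Y_v$ and $y'=\hat Y_j$. Lemma~\ref{lem:net}(a) controls the indicator, and we get
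\[
e_{j+1}\le\big(1+(L+1)a_j\big)e_j+Ca_jd^2e^{-5\ell}.
\]
Since $e_0=0$, this gives $e_{j+1}\le C\Gamma e^{(L+1)\Gamma}d^2e^{-5\ell}\le d^3e^{-5\ell}\le e^{-\ell}/8$. This closes the induction.

By \eqref{eq:contract} and \eqref{eq:ind}, all laws $P_t$ in a final cell are within $r/4$ of the law of the endpoint of its chain. The logarithm of the number of cells is at most $(C/h)\exp(CH^2t^{-2}\ell^3)\le\exp(t^{-C}\ell^3)$.
\end{proof}

\begin{proposition}\label{prop:entropy}
Let $d^{-c}\le t\le t_0$ and $2\log d\le\ell\le d^{1/4}$. The set of all triples can be partitioned into at most $\exp(\exp(t^{-C}\ell^3))$ cells, in each of which the laws $P_{2t}$ have total variation diameter at most $d^Ce^{-\ell}$.
\end{proposition}

\begin{proof}
Joint convexity of relative entropy gives, for any laws $\nu,\nu'$,
\begin{equation}\label{eq:wkl}
\KL\big(\nu*\cN(0,sI)\,\big\|\,\nu'*\cN(0,sI)\big)\le W_2(\nu,\nu')^2/(2s).
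\end{equation}

\emph{Basic triples.} Take a $\sqrt{t_0d}$-net of the ball of radius $2\sqrt d$ in $\R^D$, of size at most $e^{CD}$. For a basic triple, pick $x_0\in\cM$ and a net point $a$ with $|a-Ax_0|\le\sqrt{t_0d}$. On $B(x_0,\sqrt{t_0d})$ we have $|Ax-a|\le3\sqrt{t_0d}$. Restricting $\mu$ to this ball and using Lemma~\ref{lem:ball} and \eqref{eq:wkl},
\[
\KL\big(\cN(a,2t_0I)\,\big\|\,P_{2t_0}\big)\le d\log(C_1/\sqrt{t_0})+\tfrac94d\le\rho_0^{-1/2}d=r_0^2/(2t_0).
\]
So $e^{CD}$ sets $\cS(Q,r_0)$ cover the basic triples.

Apply Lemma~\ref{lem:halve} with $t=t_0$. By \eqref{eq:wkl}, each cell of $\cS(Q,r)$ is contained in $\cS(Q',r/2)$, where $Q'$ is the law $P_{t_0}$ of any of its members. After $O(\ell)$ repetitions we reach $r\in[e^{-\ell},2e^{-\ell}]$. A last application, with the given $t$, produces cells in which the laws $P_t$ have $W_2$-diameter at most $e^{-\ell}$. By \eqref{eq:wkl} and Pinsker's inequality, the laws $P_{2t}$ in such a cell are within $\sqrt d\,e^{-\ell}$ of each other in total variation.

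\emph{General triples.} For a general triple,
\[
P_{2t}=d^\beta\sum_i(J^i_{2t}f_i)\,P^i_{2t}.
\]
The sum is over at most $d^\beta$ components, and the superscript refers to the basic triple of component $i$. The function $f_i$ is $d^{-\beta}d\mu/d\mu_0$ times the $\mu_0$-mass of that component, so $0\le f_i\le1$.

In each cell of basic triples, fix the law $\nu=P_{2t}$ of one member. It satisfies the hypothesis of Lemma~\ref{lem:net} with $H=2$ and $D'=D$. Every member of the cell is compatible with it, because \eqref{eq:off} gives $\int\off\,d\nu\le\sqrt{2C_2td}+2e^{-\ell}$. Label each summand by the cell of its basic triple and by the class of $J^i_{2t}f_i$ in $L^2(\nu)$. Two summands with the same label are within $d^Ce^{-\ell}$ in $L^1$. Finally, group general triples by their lists of labels. This multiplies the logarithm of the number of cells by at most $2d^\beta$.
\end{proof}

\section{Auxiliary Results for Theorem~\ref{thm:main}: From Distributions to Operators}

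Consider two triples, and mark the objects of the second with hats. Let $\theta\le\delta\le\rho_0$, $u=\delta^3$ and $\Lambda=1/\delta$. Write $P=P_u$ and $J=J_u$, and put $Gg(x)=\E\,g(Ax+\sqrt uZ)$. Define
\[
U=G\hat J:\hat E_\Lambda\to L^2(\mu),\qquad U'=\hat GJ:E_\Lambda\to L^2(\hat\mu).
\]

\begin{proposition}\label{prop:transfer}
There is $C_3=C_3(\beta)$ with the following property. If $\delta\le c$ and $\TV(P,\hat P)\le d^{-C_3/\delta}$, then the eigenvalues $\hat\lambda_j\le\Lambda$ and the functions $\psi_j=U\hat\phi_j$ satisfy (i)--(iii) of Theorem~\ref{thm:main}, with $C\sqrt\delta$ in place of $\epsilon$.
\end{proposition}

\begin{proof}
\emph{Step 1: the averaging maps.} We have $\nabla Jf=\Cov_\pi(f,Ax)/u$, and so $|\nabla Jf|^2\le u^{-2}\Var_\pi f\,\|\Cov_\pi(Ax)\|$. Also $\|f\|^2-\|Jf\|^2_{L^2(P)}=\int\Var_{\pi_{y,u}}f\,P(dy)$. Use Lemma~\ref{lem:post} with $\rho=\delta$ on $\{\off\le\delta\sqrt d\}$. The complement has $P$-measure at most $e^{-d}$ by \eqref{eq:off}. There we use the bounds
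\begin{equation}\label{eq:crude}
|Jf|\le\|f\|_\infty,\qquad|\nabla Jf|\le4d^{3/2}\|f\|_\infty,
\end{equation}
which hold everywhere by Lemma~\ref{lem:der}. This gives
\[
\int|\nabla Jf|^2dP\le(1+C\delta)\cE(f)+e^{-d/2}\|f\|_\infty^2,\qquad
0\le\|f\|^2-\|Jf\|_{L^2(P)}^2\le2u\cE(f)+e^{-d/2}\|f\|_\infty^2 .
\]
Jensen's inequality and the Gaussian Poincar\'e inequality give
\[
\cE(Gg)\le(1+\theta)^2\int|\nabla g|^2dP,\qquad0\le\|g\|_{L^2(P)}^2-\|Gg\|^2\le u\int|\nabla g|^2dP .
\]
The same four bounds hold for the second triple.

\emph{Step 2: changing the triple.} Unit vectors of $E_\Lambda$ and $\hat E_\Lambda$ are bounded by $d^{C/\delta}$, by Lemma~\ref{lem:eig}. For such functions the terms containing $e^{-d/2}$ are at most $\delta$. By \eqref{eq:crude}, if $C_3$ is large, exchanging $P$ and $\hat P$ in the integrals above also costs at most $\delta$. Put $\mathcal Q(f)=\|f\|^2+\cE(f)$. Composing the bounds, we obtain for $\hat f\in\hat E_\Lambda$
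\begin{equation}\label{eq:U}
\mathcal Q(U\hat f)\le\omega\,\hat{\mathcal Q}(\hat f),\qquad\big|\|U\hat f\|^2-\|\hat f\|^2\big|\le C\delta\|\hat f\|^2,\qquad\omega=1+C\delta .
\end{equation}
This proves (i). The same bounds hold for $U'$ on $E_\Lambda$. Moreover $\langle f,U\hat f\rangle=\int Jf\,\hat J\hat f\,dP$ and $\langle U'f,\hat f\rangle=\int Jf\,\hat J\hat f\,d\hat P$. Hence
\begin{equation}\label{eq:adj}
|\langle f,U\hat f\rangle-\langle U'f,\hat f\rangle|\le\delta\|f\|\|\hat f\|\qquad(f\in E_\Lambda,\ \hat f\in\hat E_\Lambda).
\end{equation}

\emph{Step 3: resolvents.} Let $R=(I+\cL)^{-1}$, let $\hat R$ be $(I+\hat\cL)^{-1}$ restricted to $\hat E_\Lambda$, and let $\tilde R=U\hat RU^*=\sum_j(1+\hat\lambda_j)^{-1}\psi_j\otimes\psi_j$. Then
\[
\langle f,Rf\rangle=\sup_g\{2\langle f,g\rangle-\mathcal Q(g)\},\qquad
\langle f,\tilde Rf\rangle=\sup_{\hat g\in\hat E_\Lambda}\{2\langle f,U\hat g\rangle-\hat{\mathcal Q}(\hat g)\}.
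\]
Taking $g=U\hat g/\omega$ in the first formula and using \eqref{eq:U} gives $0\le\tilde R\le\omega R$.

For the reverse bound, let $f\in E_\Lambda$ be a unit vector and put $g=Rf$, so that $\mathcal Q(g)=\langle f,Rf\rangle\le1$. Let $\hat g$ be the projection of $U'g$ onto $\hat E_\Lambda$. Then $\hat{\mathcal Q}(\hat g)\le\hat{\mathcal Q}(U'g)\le\omega\langle f,Rf\rangle$, and $\|\hat g-U'g\|^2\le\omega/\Lambda$. By \eqref{eq:adj}, and by polarizing \eqref{eq:U} for $U'$,
\[
\langle f,U\hat g\rangle=\langle U'f,U'g\rangle+O(\sqrt\delta)=\langle f,Rf\rangle+O(\sqrt\delta).
\]
The second formula now gives $\langle f,\tilde Rf\rangle\ge\langle f,Rf\rangle-C\sqrt\delta$.

Thus the positive semidefinite operator $\omega R-\tilde R$ has a diagonal block of norm at most $C\sqrt\delta$ on $E_\Lambda$, and one of norm at most $\omega/\Lambda$ on $E_\Lambda^\perp$. The norm of a positive semidefinite operator is at most the sum of the norms of its two diagonal blocks. Therefore $\|\tilde R-R\|\le C\sqrt\delta$.

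\emph{Step 4: eigenvalues and the heat operator.} By \eqref{eq:U}, the isometry $U_0=U(U^*U)^{-1/2}$ is within $C\delta$ of $U$. So $\|U_0\hat RU_0^*-R\|\le C\sqrt\delta$, and the min--max principle gives (iii).

Choose $\chi\in C_c^\infty(\R)$ with $\chi(s)=e^{1-1/s}$ on $(0,1]$, so that $\chi(0)=0$. Then $\chi(R)=e^{-\cL}$ and $\chi(U_0\hat RU_0^*)=U_0e^{-\hat\cL}U_0^*$. For bounded self-adjoint operators, $\|e^{isB}-e^{isB'}\|\le|s|\,\|B-B'\|$. Fourier inversion then gives $\|\chi(B)-\chi(B')\|\le C\|B-B'\|$. Hence $\|Ue^{-\hat\cL}U^*-e^{-\cL}\|\le C\sqrt\delta$, which completes the proof of (ii).
\end{proof}

\end{document}
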